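\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{A Short Proof of Convergence for Multimodal Sparse Bayesian Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the convergence guarantee for multimodal sparse Bayesian dictionary learning (MSBDL), an algorithm of Fedorov and Rao. For the inner loop, one scale-invariant inequality shows that all limit points are stationary and that the likelihood rises to a stationary value. The argument uses no coercivity, rank condition, or general convergence theorem, and it yields a rate. For the complete algorithm, stationarity in the noise levels follows by comparing two signs. Examples show where the original statements need qualification. In particular, the iterates may have no limit point unless they are rescaled.
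\end{abstract}

\section{Introduction}
When one source is observed through several sensors, it is natural to learn a dictionary for each sensor and to ask that the sparse codes share a support. MSBDL \cite{fr} does this within sparse Bayesian learning (SBL) \cite{tipping,wipf}. An inner loop fits dictionaries and coefficient variances by expectation-maximization (EM), and an outer loop anneals the noise levels.

The main theoretical result of \cite{fr} is convergence to the set of stationary points of the likelihood. It is stated as Theorem 2 there for the inner loop and as Theorem 6 for the complete algorithm. The text preceding Theorem 2 explains the conclusion as stationarity of every limit point. A proof has three difficulties to overcome:
\begin{enumerate}[label=\textbf{D\arabic*}]
\item\label{D1} Multiplying an atom by $a$ in every modality and dividing its variances by $a^2$ preserves the likelihood. Level sets are therefore unbounded.
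\item\label{D2} Variances tend to zero, where the curvature of the EM surrogate is unbounded.
\item\label{D3} Annealing only tries smaller noise levels, so its termination gives one-sided information.
\end{enumerate}

We review earlier arguments with \ref{D1}--\ref{D3} in mind. The classical theory of Wu \cite{wu} assumes compact level sets and works in the interior of the parameter space, so it leaves \ref{D1}--\ref{D2} open.

The closest work is \cite{fr} itself. It proceeds through coercivity (Theorem 1), existence of limit points (Corollaries 1 and 2), nesting of covariance models (Theorem 4), and global optimality of the final noise level (Theorem 5).\footnote{The proofs of \cite{fr} are in a supplement that we have not seen. Our comparison is with the route laid out in its main text.} Coercivity is incompatible with \ref{D1}, and Section \ref{sec:drift} gives a counterexample to Corollary 1.

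Joseph and Murthy \cite{jm} analyze a related unimodal algorithm, whose dictionary step is a nonconvex problem with an iterative solver of its own. For a fixed dictionary, where \ref{D1} does not arise, Ollila et al.\ \cite{ollila} prove a rate of convergence to Karush--Kuhn--Tucker (KKT) stationarity for updates other than EM. They and Balaji et al.\ \cite{balaji} also record that the EM variance update is a scaled gradient step.

Our basic device is standard in majorization-minimization: compare the minimizer of the surrogate with a convenient test point \cite{mairal}, \cite[Prop.~2.8]{lange}. The latter result assumes coercivity and uniformly smooth surrogates, which \ref{D1}--\ref{D2} exclude. We also use a log-determinant bound like that in \cite[Lemma 3]{ollila}, and the observation behind \cite[Thm.~4]{fr} that an identity block can absorb noise. Everything we need is proved below.

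\subsection{Contributions}
\begin{enumerate}
\item We prove the inner loop result from one inequality, obtained by testing the surrogate on one variance or one atom at a time. The rank and nonzero-atom hypotheses of \cite{fr} are not needed.
\item We prove the result for the complete algorithm directly, with no compactness argument.
\item As a by-product, when the modalities have equal dimension, we replace the exact likelihood maximization assumed in \cite[Thm.~6]{fr} by single EM steps.
\end{enumerate}

\section{Proposed Approach}
Let $y_j^i\in\mathbb{R}^{N_j}$ be sample $i\in[L]$ of modality $j\in[J]$. The parameter $\theta$ consists of dictionaries $D_j\in\mathbb{R}^{N_j\times M}$, with atoms $d_j^m$, and variances $\gamma^i\in[0,\infty)^M$. With $\Gamma^i=\operatorname{diag}(\gamma^i)$, the model is
\[
x_j^i\sim\mathsf{N}(0,\Gamma^i),\qquad y_j^i\mid x_j^i\sim\mathsf{N}(D_jx_j^i,\sigma_j^2\mathsf{I}),
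\]
independently over $i,j$, where $\sigma_j>0$. Up to a constant, $-2\log p(\bm Y|\theta,\bm\sigma)$ is the smooth function $f=\sum_jf_j$, where
\begin{align*}
f_j(\theta,\sigma_j)&=\sum_i\Big(\log\det C_j^i+(y_j^i)^T(C_j^i)^{-1}y_j^i\Big),\\
C_j^i&=\sigma_j^2\mathsf{I}+D_j\Gamma^iD_j^T.
\end{align*}
We call $\theta$ \emph{stationary} if
\begin{equation}\label{eq:stat}
\nabla_{d_j^m}f=0,\qquad \gamma^i[m]\,\frac{\partial f}{\partial\gamma^i[m]}=0
\end{equation}
for every learned atom and every variance. Thus the gradient vanishes in the atoms and in the standard deviations $\sqrt{\gamma^i[m]}$. No boundary convention is stated in the main text of \cite{fr}; Section \ref{sec:boundary} explains this one. A pair $(\theta,\bm\sigma)$ is stationary if also $\partial f/\partial\sigma_j=0$ for all $j$.

\subsection{Inference Procedure}
Put $c_m=\sum_i\gamma^i[m]$ and assume, as in \cite{fr}, that every $c_m$ is positive. Let $\langle\cdot\rangle$ denote posterior expectation under $\theta$. The EM update $\theta^+$ minimizes
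\begin{multline*}
Q(\theta')=\sum_{i,j}\sigma_j^{-2}\big\langle\norm{y_j^i-D_j'x_j^i}^2\big\rangle\\
+\sum_{\substack{i,j,m\\ \gamma^i[m]>0}}\Big(\log{\gamma'}^i[m]+\frac{\langle x_j^i[m]^2\rangle}{{\gamma'}^i[m]}\Big)
\end{multline*}
over all $\theta'$ with the same zero variances as $\theta$. Explicitly,
\begin{align*}
\gamma^i[m]^+&=J^{-1}\sum_j\langle x_j^i[m]^2\rangle,\\
D_j^+&=\Big(\sum_iy_j^i\langle x_j^i\rangle^T\Big)\Big(\sum_i\langle x_j^i(x_j^i)^T\rangle\Big)^{-1}.
\end{align*}
The posterior of $x_j^i$ is a nondegenerate Gaussian on the coordinates where $\gamma^i$ is positive, and the other coordinates vanish. Hence positive variances stay positive, and the inverse exists because every $c_m>0$.

We also allow some indices $m$ to be \emph{frozen}. The atoms $d_1^m,\dots,d_J^m$ are then fixed and not all zero, and $Q$ is minimized over the remaining variables. The inner loop of MSBDL freezes no index, and SBL freezes all of them.

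\subsection{How are \ref{D1} and \ref{D2} avoided?}
We measure the failure of \eqref{eq:stat} by
\[
R(\theta)=\max_{i,j,m}\bigg\{\Big(\gamma^i[m]\frac{\partial f}{\partial\gamma^i[m]}\Big)^2,\ \frac{\sigma_j^2\norm{\nabla_{d_j^m}f}^2}{c_m}\bigg\},
\]
where the second entry is omitted for frozen $m$. These weights offset the curvature of $Q$. They also make $R$ invariant under the scaling in \ref{D1}, which divides both $\norm{\nabla_{d_j^m}f}^2$ and $c_m$ by $a^2$.

The \emph{rescaled} point $\bar\theta$ is obtained by replacing $d_j^m$ with $\sqrt{c_m}\,d_j^m$ and $\gamma^i[m]$ with $\gamma^i[m]/c_m$, for each learned $m$. It has the same $C_j^i$, $f$ and $R$ as $\theta$. Rescaling is a tool of the analysis and does not alter the algorithm.

\section{Complete Algorithm}
Fix $\alpha\in(0,1)$. As in \cite[Thm.~6]{fr}, we take the noise floor to be zero. Once $\theta^t$ is computed, $\sigma_j^t$ is set to $\alpha\sigma_j^{t-1}$ if a test succeeds, and to $\sigma_j^{t-1}$ otherwise. Two tests appear in \cite{fr}:
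\begin{align}
f_j(\theta^t,\alpha\sigma_j^{t-1})&<f_j(\theta^t,\sigma_j^{t-1}),\label{eq:comp}\\
\frac{\partial f_j}{\partial\sigma_j}(\theta^t,\sigma_j^{t-1})&>0.\label{eq:der}
\end{align}
The algorithm there runs \eqref{eq:der}, while its analysis treats \eqref{eq:comp} with $\alpha$ arbitrarily close to $1$. We treat both.

\section{Analysis}
We take the inner loop first and then add annealing. All proofs are in the Appendix. The key fact is that an EM step makes progress whenever $R$ is not small.

\begin{lemma}\label{lem}
If every $c_m>0$, then
\[
f(\theta)-f(\theta^+)\ge\min\{1,\ R(\theta)/(16J)\}.
\]
\end{lemma}

Since $f$ is bounded below for fixed $\bm\sigma$, summing this inequality gives the inner loop result.

\begin{theorem}\label{thm:inner}
Fix $\bm\sigma$, let $\theta^0$ have every $c_m>0$, and let $\theta^{t+1}=(\theta^t)^+$. Put $B=f(\theta^0)-L\sum_jN_j\log\sigma_j^2$. Then:
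\begin{enumerate}[label=(\alph*)]
\item every limit point of $\{\theta^t\}$ is stationary;
\item $\{\bar\theta^t\}$ is bounded, and its distance to the set of stationary points tends to zero;
\item $\log p(\bm Y|\theta^t,\bm\sigma)$ converges monotonically to $\log p(\bm Y|\theta^*,\bm\sigma)$ for a stationary $\theta^*$;
\item $\min_{t<T}R(\theta^t)\le16JB/T$ for every integer $T>B$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are the conclusions of \cite[Thm.~2]{fr}. If $\{\theta^t\}$ lies in a compact set, as asserted there, then (a) shows that its own distance to the stationary set tends to zero. Part (b) is the version that always holds.

For annealing, \cite[Thm.~6]{fr} makes the following assumptions, among others, for each $j$:
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $D_j=[\check D_j\ \ \mathsf{I}]$, where only $\check D_j$ is learned.
\item\label{A2} $\theta^t$ minimizes $f_j(\cdot,\sigma_j^{t-1})$ subject to \ref{A1}.
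\item\label{A3} The function $\sigma_j\mapsto\min_\theta f_j(\theta,\sigma_j)$ has a global minimizer $\sigma_j^*$, with $0<\sigma_j^*\le\sigma_j^0$.
\end{enumerate}
Under \ref{A1}, any increase of the noise level can be imitated by a change of $\theta$. This supplies the inequality missing in \ref{D3}.

\begin{theorem}\label{thm:outer}
Assume \ref{A1}--\ref{A3}. Then $\sigma_j^t\ge\alpha\sigma_j^*$ and $\bm\sigma^t$ is eventually constant. For all large $t$, the point $\theta^t$ is stationary at $\bm\sigma^t$, and:
\begin{enumerate}[label=(\alph*)]
\item under \eqref{eq:der}, the pair $(\theta^t,\bm\sigma^t)$ is stationary, whatever the value of $\alpha$;
\item under \eqref{eq:comp}, that pair satisfies
\begin{equation}\label{eq:gap}
0\le\sigma_j\frac{\partial f}{\partial\sigma_j}\le2(1-\alpha^2)LN_j,
\end{equation}
so every limit of such pairs as $\alpha\to1$ is stationary.
\end{enumerate}
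\end{theorem}

Part (b) is \cite[Thm.~6]{fr}, with the condition on $\alpha$ made quantitative. The inherited assumptions \ref{A2}--\ref{A3} are strong. The proof uses \ref{A3} only to keep $\bm\sigma^t$ away from zero, and the next result, which is not needed for the two above, also dispenses with \ref{A2}.

\begin{theorem}\label{thm:em}
Assume \ref{A1} with all $N_j$ equal. Start from positive variances and apply \eqref{eq:der} after each EM step. Then either some $\sigma_j^t\to0$, or $\{(\bar\theta^t,\bm\sigma^t)\}$ is bounded and its distance to the set of stationary pairs tends to zero.
\end{theorem}

\section{Results}
The following examples show why the theorems are worded as they are. In each, $J=M=N_1=1$ and $L=2$. We write $d$ for the atom and $\gamma_1,\gamma_2$ for the variances.

\subsection{Iterates Without a Limit Point}\label{sec:drift}
Take $Y=(\sqrt2,0)$ and $\sigma=1$, and start from $(d,\gamma_1,\gamma_2)=(1,1,1/3)$. With $u=d^2\gamma_1$ and $v=d^2\gamma_2$,
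\[
f=\log(1+u)+\frac2{1+u}+\log(1+v).
\]
An EM step multiplies $\gamma_1$, $\gamma_2$ and $d$ by
\[
r=\frac{1+3u}{(1+u)^2},\qquad\frac1{1+v},\qquad\rho=\frac{2u}{(1+u)A},
\]
respectively, where $A=ur+v/(1+v)$. All three stay positive, so the hypotheses of \cite[Cor.~1, Thm.~2]{fr} hold.

Since $u^+=ur\rho^2\le4u/(1+3u)$, we always have $u\le1$. Hence $r\ge1$, $\gamma_1$ is nondecreasing, and $d^2\le1$. Also
\[
2/(1+u)\le f(\theta^0)=1+\log(8/3)<2,
\]
so $u\ge\epsilon$ for some fixed $\epsilon>0$. Thus $\epsilon\le A\le2$. Direct calculation gives $A(\rho-1)=r-1-v/(1+v)$, and so
\begin{equation}\label{eq:drift}
\log\rho\le\frac{r-1}{\epsilon}-\frac{v}{2(1+v)}.
\end{equation}

Suppose $\gamma_1$ is bounded. Then $\sum_t(r-1)<\infty$, and $d^2=u/\gamma_1$ stays away from zero. Each step adds $d^2\le1$ to $1/\gamma_2$, so $\gamma_2\ge1/(t+3)$ and $\sum_tv/(1+v)=\infty$. Summing \eqref{eq:drift} gives $d\to0$, a contradiction. Therefore $\gamma_1\to\infty$, and $\{\theta^t\}$ has no limit point.

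\subsection{Stationarity on the Boundary}\label{sec:boundary}
The two natural stronger readings of ``stationary'' both make \cite[Thm.~2]{fr} false. First, in the example above, $\partial f/\partial\gamma_2=d^2/(1+v)$ vanishes only if $d=0$, where $f=2>f(\theta^0)$. So no point at which all partial derivatives vanish has the limiting likelihood.

Second, take $Y=(\sqrt2,\sqrt2)$ and $\sigma=1$. The point $(d,\gamma_1,\gamma_2)=(1,1,0)$ satisfies the hypotheses and is fixed by EM. But $\partial f/\partial\gamma_2=-1$ there, which violates the KKT sign condition. Fixed points of this kind are noted in \cite{ollila}.

\subsection{Annealing with a Fixed Factor}
Freeze $d=1$ and take $Y=(3,1)$ and $\sigma^0=2$, so that \ref{A3} holds with $\sigma^*=1$. For $s=\sigma^2\in(1,4]$, the unique minimizer in \ref{A2} is $(\gamma_1,\gamma_2)=(9-s,0)$, where $\partial f/\partial s=(s-1)/s^2>0$.

Let $\alpha=2^{-2/(2k+1)}$ and use \eqref{eq:comp}. If $k$ proposals succeed, then $s=1/\alpha$ and the next proposal is $s=\alpha$. It cannot lower the first sample's term of $f$, and it raises the second by $\alpha^{-1}-\alpha+2\log\alpha>0$. The run therefore stalls with $s>1$. Since $k$ is arbitrary, the right side of \eqref{eq:gap} cannot be replaced by zero for $\alpha$ near $1$.

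\subsection{Discussion}
We do not prove the KKT sign condition for EM limit points from a strictly positive start. Nor do we bound the distance from an unbounded, unrescaled sequence to the stationary set. Dictionary cleaning and separate normalization of each $D_j$, which \cite{fr} uses in practice, can change $f$ and are outside our analysis.

\section{Conclusion}
The convergence guarantee for MSBDL rests on two facts. An EM step gains at least as much as the best change of one atom or one variance in its surrogate, and an identity block can absorb added noise. Measuring gradients on the right scale turns the first fact into a proof that needs no coercivity.

\appendices
\section{Proof of Lemma \ref{lem}}
Let $\theta'$ be any competitor in the minimization of $Q$. Apply Jensen's inequality to
\[
\frac{p(\bm Y|\theta')}{p(\bm Y|\theta)}=\Big\langle\frac{p(\bm Y,\bm X|\theta')}{p(\bm Y,\bm X|\theta)}\Big\rangle,
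\]
where $\bm X$ collects the coefficients of positive variance. This gives the usual EM bound \cite{dlr}
\[
f(\theta')-f(\theta)\le Q(\theta')-Q(\theta).
\]
Equality holds at $\theta'=\theta$, so $f$ and $Q$ have the same derivatives there in the learned atoms and the positive variances. Since $\theta^+$ minimizes $Q$,
\begin{equation}\label{eq:test}
\delta:=f(\theta)-f(\theta^+)\ge Q(\theta)-Q(\theta')
\end{equation}
for every competitor $\theta'$. In particular $\delta\ge0$. We may assume $\delta\le1$.

\emph{One variance.} Let $\gamma=\gamma^i[m]>0$ and $r=\gamma^+/\gamma$. The part of $Q$ that depends on this variance is $J(\log\gamma'+r\gamma/\gamma')$. Differentiating at $\gamma'=\gamma$, and then testing \eqref{eq:test} with $\gamma'=r\gamma$, gives
\begin{equation}\label{eq:r}
\gamma\frac{\partial f}{\partial\gamma}=J(1-r),\qquad J(r-1-\log r)\le\delta.
\end{equation}
As $\delta\le1<3-\log4$, we have $r\le4$. Therefore
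\begin{equation}\label{eq:quad}
\frac{(r-1)^2}{8}\le\int_1^r\frac{z-1}{z}\,dz\le\frac{\delta}{J},
\end{equation}
and $(\gamma\,\partial f/\partial\gamma)^2\le8J\delta$. This is trivially true for $\gamma=0$.

\emph{One atom.} Adding $h$ to a learned atom $d_j^m$ changes $Q$ by $g^Th+a\norm h^2$, where $g=\nabla_{d_j^m}f$ and
\[
0<\sigma_j^2a=\sum_i\langle x_j^i[m]^2\rangle\le J\sum_i\gamma^i[m]^+\le4Jc_m.
\]
Testing \eqref{eq:test} with $h=-g/(2a)$ gives
\[
\delta\ge\frac{\norm g^2}{4a}\ge\frac{\sigma_j^2\norm g^2}{16Jc_m}.
\]
Together, the two tests give $R(\theta)\le16J\delta$.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:inner}}
By Lemma \ref{lem}, $f(\theta^t)$ is nonincreasing. For positive semidefinite $P$ we have $\det(\mathsf I+P)\ge1+\operatorname{tr}P$. So at every iterate, and for all $i,j,m$,
\begin{equation}\label{eq:bound}
\begin{split}
B&\ge f(\theta^t)-L\sum_{k}N_k\log\sigma_k^2\\
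&\ge\log\big(1+\sigma_j^{-2}\gamma^i[m]\norm{d_j^m}^2\big)\ge0.
\end{split}
\end{equation}
The decrements of $f$ thus sum to at most $B$. Lemma \ref{lem} now gives (d), and also $R(\theta^t)=R(\bar\theta^t)\to0$.

Along a convergent subsequence of $\{\theta^t\}$ or of $\{\bar\theta^t\}$, each $c_m$ is bounded. Hence $R\to0$ forces \eqref{eq:stat} at the limit. This proves (a).

For learned $m$, the rescaled variances lie in $[0,1]$, and \eqref{eq:bound} gives
\[
\norm{\bar d_j^m}^2=\sum_i\gamma^i[m]\norm{d_j^m}^2\le L\sigma_j^2e^B.
\]
For frozen $m$, \eqref{eq:bound} bounds the variances directly. So $\{\bar\theta^t\}$ is bounded and has only stationary limit points, which proves (b). Any one of them serves as $\theta^*$ in (c), because $f(\bar\theta^t)=f(\theta^t)$.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:outer}}
Under \ref{A1}, the following \emph{shift identity} is immediate: adding $\eta\ge0$ to $\sigma_j^2$ has the same effect on each $C_j^i$ as adding $\eta$ to the last $N_j$ entries of every $\gamma^i$. So every value that $f_j$ takes at one noise level is also taken at each smaller level.

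If $\sigma_j^{t-1}\le\sigma_j^*$, it follows from \ref{A2}--\ref{A3} that $(\theta^t,\sigma_j^{t-1})$ minimizes $f_j$ globally, and both tests fail. Hence $\sigma_j^t\ge\alpha\sigma_j^*$, and only finitely many tests succeed.

Take $t$ beyond the last success. Then $\theta^t$ minimizes $f(\cdot,\bm\sigma^t)$, so \eqref{eq:stat} holds. By the shift identity and \ref{A2}, raising $\sigma_j$ cannot lower $f_j$. Thus $\partial f/\partial\sigma_j\ge0$. Failure of \eqref{eq:der} is the reverse inequality, which proves (a).

For (b), put $s=\sigma_j^2$ and diagonalize each $C_j^i$. Then $f_j=\sum_k(\log\lambda_k+z_k^2/\lambda_k)$, with $LN_j$ eigenvalues $\lambda_k\ge s$, and
\[
\frac{\partial f}{\partial s}=a-b,\qquad a=\sum_k\frac1{\lambda_k},\qquad b=\sum_k\frac{z_k^2}{\lambda_k^2}.
\]
The proposal lowers each $\lambda_k$ by $h=(1-\alpha^2)s$, and $\lambda_k-h\ge\alpha^2\lambda_k$. Failure of \eqref{eq:comp} therefore gives
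\begin{align*}
0&\le\sum_k\Big[\log\Big(1-\frac h{\lambda_k}\Big)+\frac{hz_k^2}{\lambda_k(\lambda_k-h)}\Big]\\
&\le h(-a+b/\alpha^2).
\end{align*}
Hence $s(a-b)\le(1-\alpha^2)sa\le(1-\alpha^2)LN_j$, which is \eqref{eq:gap}. Any limit as $\alpha\to1$ has $\sigma_j\ge\sigma_j^*>0$, and is stationary by continuity.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:em}}
Suppose no $\sigma_j^t$ tends to zero. Then for all large $t$, $\bm\sigma^t$ is constant and $b_j:=\partial f/\partial(\sigma_j^2)\le0$. Theorem \ref{thm:inner} applies to this tail, so it remains to show that $b_j\to0$.

Let $\gamma$ run over the variances of the identity block, and put $V=\sum_\gamma1/\gamma$. The shift identity gives
\[
\sum_\gamma\frac{\partial f}{\partial\gamma}=\sum_jb_j\le0.
\]
By the identity in \eqref{eq:r},
\[
\frac1{\gamma^+}=\frac1\gamma+\frac1J\frac{\partial f}{\partial\gamma}+\frac{(1-r)^2}{r\gamma}.
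\]
Once the decrement $\delta_t$ is at most $1$, \eqref{eq:r} gives $r\ge e^{-2}$ and \eqref{eq:quad} gives $(1-r)^2\le8\delta_t$. Summing over $\gamma$ yields $V_{t+1}\le(1+8e^2\delta_t)V_t$.

Since $\sum_t\delta_t<\infty$, $V$ is bounded, and these variances stay away from zero. Then $R\to0$ forces $\partial f/\partial\gamma\to0$ for each of them. The nonpositive numbers $b_j$ thus have a sum tending to zero, so each tends to zero.\hfill\IEEEQED

\begin{thebibliography}{10}
\bibitem{fr} I. Fedorov and B. D. Rao, ``Multimodal sparse Bayesian dictionary learning,'' arXiv:1804.03740, 2018.
\bibitem{tipping} M. E. Tipping, ``Sparse Bayesian learning and the relevance vector machine,'' \emph{J. Mach. Learn. Res.}, vol.~1, pp.~211--244, 2001.
\bibitem{wipf} D. P. Wipf and B. D. Rao, ``Sparse Bayesian learning for basis selection,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~8, pp.~2153--2164, 2004.
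\bibitem{wu} C. F. J. Wu, ``On the convergence properties of the EM algorithm,'' \emph{Ann. Statist.}, vol.~11, no.~1, pp.~95--103, 1983.
\bibitem{jm} G. Joseph and C. R. Murthy, ``On the convergence of a Bayesian algorithm for joint dictionary learning and sparse recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~68, pp.~343--358, 2020.
\bibitem{ollila} E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, ``Efficient SCA algorithms for sparse Bayesian learning,'' arXiv:2610.34888, 2026.
\bibitem{balaji} R. Balaji, K.-L. Chen, D. Cabric, and B. D. Rao, ``Sparse Bayesian learning algorithms revisited: From learning majorizers to structured algorithmic learning using neural networks,'' arXiv:2604.02513, 2026.
\bibitem{mairal} J. Mairal, ``Optimization with first-order surrogate functions,'' arXiv:1305.3120, 2013.
\bibitem{lange} K. Lange, J.-H. Won, A. Landeros, and H. Zhou, ``Nonconvex optimization via MM algorithms: Convergence theory,'' arXiv:2106.02805, 2021.
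\bibitem{dlr} A. P. Dempster, N. M. Laird, and D. B. Rubin, ``Maximum likelihood from incomplete data via the EM algorithm,'' \emph{J. Roy. Statist. Soc. B}, vol.~39, no.~1, pp.~1--38, 1977.
\end{thebibliography}

\end{document}
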